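# Braids and the Convergence Rate of Hybrid Samplers in Planar Tracer Inversion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The random-scan random-walk Metropolis sampler used to infer a flow from sparse measurements of a steady tracer is geometrically ergodic, but this does not say how long it must be run. We find the exponential growth rate of the run length as the noise variance $\sigma^2$ tends to zero. The setting is a single tracer in a square, with known diffusivity and boundary values, and distinct data values that the model can fit. The critical run length is $\exp(H/\sigma^2)$, where $H$ is explicit and does not depend on the prior or the step sizes. This holds for almost all such data, warm starts and sufficiently fine grids. Convergence beyond the critical length is up to the posterior probability of speeds above an arbitrary fixed bound. The exponent is positive exactly when the tracer is conservative and the boundary values cross the range of the data only twice. For a conservative tracer with unimodal boundary values, $H$ is a quarter of the squared range of the data, and the continuum flows that fit $m$ measurements fall into classes indexed by the pure braid group on $m$ strands.

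*Key words:* advection-diffusion, Bayesian inverse problem, metastability, pure braid group, random-scan Metropolis, small-noise limit

## 1. Introduction

Flow in a layer of the deep ocean can be inferred from tracers, whose concentrations solve a steady advection-diffusion equation. Some tracers, such as salinity, are conservative, while others, such as oxygen, decay. McKeague *et al.* (2005) treated this inverse problem by Markov chain Monte Carlo (MCMC). Building on Fort *et al.* (2003), Herbei & McKeague (2009) proved that the random-scan random-walk Metropolis (RSM) sampler is geometrically ergodic for it. They noted that this leaves the required number of iterations unknown. We determine that number, on the exponential scale, when the measurements are accurate.

Quantitative bounds for related samplers are available at a fixed noise level (Hairer *et al.*, 2014), under log-concavity (Secchi & Zanella, 2025), and from a start in a region of local log-concavity (Nickl & Wang, 2024). With sparse and accurate data, the posterior concentrates near a manifold of exact fits. Beskos *et al.* (2018) and Au *et al.* (2023) study how samplers move along such a manifold, but convergence also depends on whether it is connected. In the negative direction, Bandeira *et al.* (2023) prove exponential lower bounds for specially constructed forward maps. Dunlop & Stuart (2016) and Borggaard *et al.* (2020) give numerical examples of multimodal posteriors in flow problems.

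Our main result identifies a critical run length $\exp(H/\sigma^2)$ for one tracer in a square, with known diffusivity and boundary values and distinct, attainable data values. The exponent $H$ is given by the elementary formula (4). On fine grids, and for almost all data, runs with a smaller exponent can miss sets of non-vanishing posterior probability, even from a warm start. Runs with a larger exponent converge from warm starts, up to the posterior probability of speeds above a prescribed bound. For a decaying tracer $H=0$. For a conservative tracer with unimodal boundary values,

$$H=\tfrac14\big(\max_i y_i-\min_i y_i\big)^2 ,$$

so two measurements are enough to make the sampler exponentially slow.

The cause is topological. Each measurement site is joined to the boundary by a contour of a conservative tracer, and contours with different values cannot cross. The way they wind around the sites is a braid. We show that every braid is compatible with the data, and we compute the least misfit at which all braids communicate.

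Several tools are borrowed. The link between energy barriers and convergence rates goes back to work on annealing (Holley & Stroock, 1988), and we use it through a weak Poincaré inequality (Röckner & Wang, 2001). Controlling planar level sets by boundary oscillation is classical (Alessandrini, 1987). Thin conducting fibres are a familiar device in homogenization (Camar-Eddine & Seppecher, 2002), and braids appear in the study of time-dependent stirring (Boyland *et al.*, 2000). To our knowledge, the classification of the fitting flows and the exponent $H$ are new.

Section 2 reduces convergence to the connectivity of sublevel sets of the misfit. The results for tracer inversion are in section 3, and section 4 discusses their scope. The connectivity properties are proved in section 5, and two facts about the finite difference scheme are left to the Appendix.

## 2. Small-noise convergence

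### 2.1. Preliminaries

Let $y=f(\phi)+\epsilon$, where $\phi\in\mathbb R^d$, $y\in\mathbb R^m$ and $\epsilon\sim N(0,\sigma^2I)$. The data are held fixed while $\sigma\in(0,1]$ varies. For a prior density $\pi$, the posterior is

$$p_\sigma(\phi)=N_\sigma^{-1}e^{-\Phi(\phi)/\sigma^2}\pi(\phi),\qquad \Phi=\tfrac12|f-y|^2 .$$

We use the same symbol for a density and its measure. A zero of $\Phi$ is an *exact fit*.

The RSM chain $(X_t)$ picks a coordinate $l$ uniformly, proposes to add to it an increment with density $q_l$, and applies the Metropolis rule. Its kernel $K$ is reversible. Each $q_l$ is symmetric, bounded below near zero and, unless stated otherwise, independent of $\sigma$.

A family of initial laws indexed by $\sigma$ is a *warm start* if its densities with respect to $p_\sigma$ are uniformly bounded. Run lengths are measured by

$$t_\sigma(h)=2d\lceil e^{h/\sigma^2}\rceil .$$

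The letter $\kappa$ denotes positive constants that may change from line to line. They never depend on $\sigma$ or on the number of steps.

### 2.2. Observation model assumptions

**Assumption A**

The map $f$ is smooth. On each segment parallel to a coordinate axis, $f$ stays in the segment joining its two end values.

### 2.3. Prior model assumptions

**Assumption B**

The density $\pi$ is positive and continuous on $\mathbb R^d$.

This includes proper Gaussian Markov random field priors.

### 2.4. Convergence result

**Theorem 1**

*Suppose that assumptions A and B hold and that $T\subset\mathbb R^d$ is compact.*

*(a) Let $A$ be a component of $\{\Phi<h\}$ containing an exact fit that is interior to $T$. For any increment densities, even ones depending on $\sigma$, the chain started from $p_\sigma(\cdot\mid A\cap T)$ leaves $A$ within $t$ steps with probability at most $\kappa t\sigma^{-d}e^{-h/\sigma^2}$. If there are two such components, the spectral gap is at most $\kappa\sigma^{-d}e^{-h/\sigma^2}$. For $y$ outside a Lebesgue-null set depending only on $f$ and $\pi$, we have $\inf_\sigma p_\sigma(A\cap T)>0$.*

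*(b) Suppose that, for some $\varepsilon>\inf\Phi$ and $h'<h$, the set $T\cap\{\Phi\le\varepsilon\}$ lies in one component of $\{\Phi<h'\}$. Then, from any warm start concentrated on $T$, as $\sigma\to0$,*

$$P(X_{t_\sigma(h)}\in E)\ge p_\sigma(E)-o(1)\quad\text{uniformly over Borel sets }E\subset T. \tag{1}$$

*In particular, the total variation distance to $p_\sigma$ is at most $p_\sigma(T^c)+o(1)$.*

*Proof.* (a) By assumption A and convexity, $\Phi$ is bounded on a coordinate segment by its larger end value. Hence a step from $A$ that lands in $\{\Phi<h\}$ lands in $A$, however long it is. At every time the law of the chain is at most $p_\sigma/p_\sigma(A\cap T)$. The probability of leaving is therefore at most

$$t\,\frac{p_\sigma(\Phi\ge h)}{p_\sigma(A\cap T)}\le \frac{t\,e^{1-h/\sigma^2}}{\pi(A\cap T\cap\{\Phi\le\sigma^2\})}. \tag{2}$$

The last set contains a ball of radius $\sigma/\kappa$, which gives the first claim. For the second, test the Dirichlet form on the indicator of the lighter of the two components.

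By Sard's theorem, almost every $y$ is a regular value of $f$. The last denominator in (2) is then at least $\sigma^m/\kappa$. For almost every $y$, the Hardy–Littlewood maximal function of the prior law of $f(\phi)$ is finite at $y$, and then $N_\sigma\le\kappa\sigma^m$. This proves the third claim.

(b) Choose $\eta>0$ with $h'+2d\eta<h$. Cover $T\cap\{\Phi\le\varepsilon\}$ by a connected union $S\subset\{\Phi<h'\}$ of finitely many open cubes. Take the cubes so small that $\Phi$ varies by less than $\eta$ on each, and that the proposal densities are bounded below within each.

Put $Q=K^{2d}$, a positive semidefinite operator on $L^2(p_\sigma)$. Updating the coordinates twice in order shows that, within a cube, $Q(\phi,d\phi')\ge\kappa^{-1}e^{-2d\eta/\sigma^2}d\phi'$. Let $g$ be bounded, with Lebesgue mean $a$ on $S$. Since the cubes have connected union,

$$\int_S(g-a)^2dp_\sigma\le\frac{\kappa}{N_\sigma}\sum_{\text{cubes}}\iint\{g(\phi)-g(\phi')\}^2d\phi\,d\phi'\le\kappa e^{(h'+2d\eta)/\sigma^2}\langle g,(I-Q)g\rangle .$$

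Let $g_0$ be the initial density with respect to $p_\sigma$, and let $k=\lceil e^{h/\sigma^2}\rceil$. The density at time $t_\sigma(h)$ is $g=Q^kg_0$. By the spectral theorem, $\langle g,(I-Q)g\rangle\le\|g_0\|^2/k$. Also $g$ is uniformly bounded, and $p_\sigma(T\setminus S)\le p_\sigma(\Phi>\varepsilon)\to0$. Thus $\int_T(g-a)^2dp_\sigma\to0$.

Finally, $Q^k$ is positive semidefinite and fixes constants, so $1\le\langle g_0,g\rangle=a+o(1)$. This gives (1). ∎

## 3. Application

Let $\Omega=(0,1)^2$, and let $b\ge0$ be the restriction to $\partial\Omega$ of a smooth function on $\mathbb R^2$. Given a decay rate $\lambda\ge0$, the concentration $C=C_v$ solves

$$L_vC:=\Delta C-v\cdot\nabla C-\lambda C=0\ \text{ in }\Omega,\qquad C=b\ \text{ on }\partial\Omega. \tag{3}$$

The unknown velocity belongs to $\mathcal V=L^\infty(\Omega;\mathbb R^2)$, which carries the norm topology. Standard theory (Gilbarg & Trudinger, 2001, chapters 8 and 9), with odd reflection of $C-b$ across the sides, gives a unique solution. It satisfies $0\le C_v\le\max b$, and for each $p<\infty$ it is bounded in $W^{2,p}(\Omega)$ when $v$ ranges over a bounded set. Consequently $C_v\in C^1(\bar\Omega)$, and bounded weak-* convergence $v_k\rightharpoonup v$ implies uniform convergence of the solutions.

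For distinct sites $x_1,\dots,x_m\in\Omega$, put $f(v)=(C_v(x_i))_{i\le m}$ and $\Phi=\frac12|f-y|^2$.

**Assumption C**

We have $m\ge2$ and $y_1<\dots<y_m$, and $y=f(v)$ for some $v\in\mathcal V$.

When $\lambda=0$, the last requirement is equivalent to $\min b<y_1$ and $y_m<\max b$. Necessity is the strong maximum principle, and sufficiency follows from the construction in proposition 1.

Let $Z$ be the set of $(s,t)\in\mathbb R^2$ such that either $s\ge t$, or there are points $\xi_1,\zeta_1,\xi_2,\zeta_2$ in this cyclic order on $\partial\Omega$ with $b(\xi_k)\le s$ and $b(\zeta_k)\ge t$ for $k=1,2$. The set $Z$ is closed. It is also *monotone*: membership is preserved when $s$ increases or $t$ decreases. Define

$$H=\begin{cases}\frac12\operatorname{dist}\big((y_1,y_m),Z\big)^2&\text{if }\lambda=0,\\[2pt] 0&\text{if }\lambda>0.\end{cases} \tag{4}$$

Thus $H>0$ exactly when $\lambda=0$ and $b$ crosses the whole interval $[y_1,y_m]$ only twice in a circuit of the boundary.

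Call $b$ *unimodal* if $\partial\Omega$ is the union of two arcs on which $b$ is monotone. Linear boundary values are an example. In this case $Z=\{s\ge t\}$ and $H=(y_m-y_1)^2/4$.

**Theorem 2**

*Suppose that assumption C holds.*

*(a) If $h>H$, all exact fits lie in one component of $\{\Phi<h\}$.*

*(b) If $0<h\le H$, infinitely many components of $\{\Phi<h\}$ contain exact fits.*

*(c) If $\lambda=0$, $b$ is unimodal and $0<h\le\min_i(y_{i+1}-y_i)^2/8$, these components are in bijection with the pure braid group on $m$ strands.*

*When $\lambda=0$, the same statements hold in the subspace $\mathcal V_0$ of gradients of Lipschitz functions.*

*Proof.* For $\lambda=0$, proposition 1 maps the braids onto the components that contain exact fits. By propositions 2 and 3, this map is constant in case (a), has infinite range in case (b), and is injective in case (c). The case $\lambda>0$ is proposition 4. ∎

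For sampling we use the centred finite difference scheme of Herbei & McKeague (2009), with mesh $1/n$. At each interior grid site $x$, with $e_1,e_2$ the unit vectors,

$$\Big(4+\frac{\lambda}{n^2}\Big)C(x)=\sum_{j=1}^2\sum_{\pm}\Big(1\mp\frac{v_j(x)}{2n}\Big)C(x\pm e_j/n), \tag{5}$$

and $C=b$ at boundary sites. Under the Péclet condition $|v_j(x)|<2n$ the weights are positive, so (5) obeys a maximum principle and has a unique solution.

Each $v_j(x)$ is the image of one coordinate of $\phi\in\mathbb R^d$, $d=2(n-1)^2$, under a smooth diffeomorphism from $\mathbb R$ onto $(-2n,2n)$. Evaluating $C$ at the grid sites nearest the $x_i$ defines $f_n$ and $\Phi_n$. Let $T_R$ be the set on which all $|v_j(x)|\le R$.

**Theorem 3**

*Suppose that assumption C holds and that the prior on each grid satisfies assumption B.*

*(a) Let $H>0$ and $k\ge2$. There are $R$ and $n_0$ such that, for every $n\ge n_0$, the set $\{\Phi_n<H\}$ has distinct components $A_1,\dots,A_k$ with the following properties. For any increment densities, even ones depending on $\sigma$, the RSM sampler started from $p_\sigma(\cdot\mid A_j\cap T_R)$ leaves $A_j$ within $t$ steps with probability at most*

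$$\kappa t\sigma^{-d}e^{-H/\sigma^2}.$$

*Its spectral gap is at most $\kappa\sigma^{-d}e^{-H/\sigma^2}$. For Lebesgue-almost every $y$, each $p_\sigma(A_j\cap T_R)$ is bounded away from zero as $\sigma\to0$, so these starts are warm.*

*(b) Let $h>H$ and $R>0$. There is $n_0$ such that, for every $n\ge n_0$, (1) holds with $T=T_R$ from every warm start concentrated on $T_R$. In particular, the total variation error after $t_\sigma(h)$ steps is at most $p_\sigma(T_R^c)+o(1)$.*

*In both parts $n_0$ does not depend on the prior or the increment densities.*

The two parts match. For almost every $y$, large $R$ and fine enough grids, (1) fails for some warm start in $T_R$ if $0<h<H$, and holds for all of them if $h>H$.

*Proof.* Assumption A holds by proposition 5, so it remains to check the connectivity hypotheses of theorem 1. Let $P_nv$ be the grid field of cell averages of $v$. Lemma 3 shows that $f_n(P_nv)\to f(v)$ uniformly on compact subsets of $\mathcal V$.

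(a) Proposition 3 defines a locally constant winding angle $\omega$ on $\{\Phi<H\}$ and on $\{\Phi_n<H\}$. Choose $k$ components of $\{\Phi<H\}$ that contain exact fits and have different angles. In each, take the family $v^\theta$ of proposition 1, and let $R$ exceed the norms of all these fields.

For large $n$, the strict sign conditions (6) also hold for $f_n(P_nv^\theta)$. The Poincaré–Miranda theorem therefore gives exact grid fits $P_nv^{\theta_n}$.

Along any subsequence with $\theta_n\to\theta$, the grid solutions converge uniformly to $C_{v^\theta}$. The paths defining $\omega(v^\theta)$ can then be approximated uniformly by lattice paths defining $\omega(P_nv^{\theta_n})$. Hence the grid angles converge to the angle of the chosen component. For large $n$ the $k$ grid fits have different angles, so they lie in different components of $\{\Phi_n<H\}$. Apply theorem 1(a).

(b) Fix $h'\in(H,h)$. We claim that, for some $\varepsilon>0$ and all large $n$, the set $T_R\cap\{\Phi_n\le\varepsilon\}$ lies in one component of $\{\Phi_n<h'\}$.

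If not, along a sequence $n\to\infty$ there are $u_n,u_n'\in T_R$ in different components, with misfits tending to zero. Pass to weak-* limits $v$ and $v'$, which are exact fits by lemma 3. By theorem 2(a), a path $\gamma$ joins them in the open set $\{\Phi<h'\}$.

Go from $u_n$ to $P_nv$ along a segment, follow $P_n\gamma$, and go to $u_n'$ along a segment. These fields are bounded independently of $n$, so they eventually satisfy the Péclet condition. By lemma 3, the misfit tends uniformly to zero on the segments and to $\Phi\circ\gamma$ in between. This contradiction proves the claim.

Assumption C and lemma 3 also give $\inf\Phi_n\to0$. Apply theorem 1(b). ∎

### 3.1. Remark

Formula (4) is easy to evaluate. Suppose that $\lambda=0$ and that $b$ has two peaks and two troughs. If the lower peak has value $b^+$ and the higher trough has value $b^-$, then

$$H=\min\Big\{\tfrac14(y_m-y_1)^2,\ \tfrac12(b^--y_1)_+^2+\tfrac12(y_m-b^+)_+^2\Big\}.$$

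The barrier thus shrinks continuously to zero as the second oscillation grows to cover the data.

For $\lambda=0$ and $v=-\nabla\rho$, equation (3) reads $\operatorname{div}(e^\rho\nabla C)=0$. Theorem 2 therefore also describes the Lipschitz log-permeabilities that fit interior pressure measurements in source-free planar Darcy flow.

## 4. Discussion

Since $b$ is known, the forward map is bounded. With a Gaussian Markov random field prior, the result of Herbei & McKeague (2009) makes the sampler geometrically ergodic for each $\sigma$. Theorem 3(a) shows that its rate can nonetheless be exponentially poor. Averaging $N$ replicates at each site divides $\sigma^2$ by $N$, so the cost is exponential in the sample size. Tuning cannot help, and neither can exact single-coordinate Gibbs updates, because (2) uses only invariance and one-coordinate moves.

A chain confined to one class fits the data as well as a chain in any other, so a trace plot of the misfit need not reveal the problem. The winding angle can be computed from a draw by finding two lattice paths, and it could be compared across runs. For oxygen, the tracer treated by Herbei & McKeague, the exponent vanishes.

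The results have limits. We take the diffusivity and boundary values as known, whereas they estimate both. We treat one tracer and do not impose incompressibility. The limit $\sigma\to0$ is taken on a fixed fine grid, and the constants depend on that grid. The posterior weights of the classes stay positive, but some may be very small under a prior that favours slow flows. When $H=0$, we obtain an arbitrarily small exponent on fine enough grids, which is weaker than a polynomial bound. The lower bound does not cover block updates or tempering.

## 5. Checking the connectivity assumptions

Fix $h>0$, and let $B$ be the open ball of radius $\sqrt{2h}$ about $y$, so that $\{\Phi<h\}=f^{-1}(B)$. In sections 5.1 and 5.2 we take $\lambda=0$. The arguments there apply to both $\mathcal V$ and $\mathcal V_0$.

### 5.1. Wires

A *wiring* $W$ consists of disjoint compact connected sets $W_1,\dots,W_m\subset\bar\Omega$ such that $W_i$ contains $x_i$ and meets $\partial\Omega$. An *enclosure* $U$ of $W$ consists of relatively open sets $U_i\supset W_i$ with disjoint closures. Write $I(E)$ for the smallest interval containing $b(\bar E\cap\partial\Omega)$.

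Let $\delta>0$ be so small that the closed $\delta$-neighbourhood $W_i^\delta$ of $W_i$ in $\bar\Omega$ lies in $U_i$ for each $i$. Let $\mathcal K(U,W,\delta,M)$ be the convex set of fields $-\nabla\rho$, where $\rho\ge0$ is Lipschitz, vanishes outside $\bigcup U_i$, and is at least $M$ on $\bigcup W_i^\delta$. Such a field makes each $W_i$ a good conductor.

**Lemma 1**

*As $M\to\infty$, $\operatorname{dist}(C_v(z),I(U_i))\to0$ uniformly over $z\in W_i$ and $v\in\mathcal K(U,W,\delta,M)$.*

*Proof.* Fix $c>\max I(U_i)$. Choose a Lipschitz cutoff $\chi$ that equals one on $U_i$ and vanishes on the other $U_j$ and on $\partial\Omega\cap\{b\ge c\}$. Put $g=(C_v-c)_+$. Testing $\operatorname{div}(e^\rho\nabla C_v)=0$ against $\chi^2g$ gives

$$\int e^\rho\chi^2|\nabla g|^2\le4\int e^\rho g^2|\nabla\chi|^2\le\kappa .$$

Here and below $\kappa$ is independent of $\rho$ and $M$, because $\rho=0$ almost everywhere on $\{\nabla\chi\ne0\}$.

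Extend $\chi g$ by zero outside $\Omega$. On each disc of radius $\delta$ centred on $W_i$, its gradient has $L^2$ norm at most $\kappa e^{-M/2}$. When the centre is on $\partial\Omega$, the function vanishes on at least half of the disc. Any other centre is joined to such a one by a chain of boundedly many points of $W_i$, with steps at most $\delta$. Poincaré's inequality along the chain bounds the $H^1$ norm on every one of the discs by $\kappa e^{-M/2}$.

By Fubini's theorem and the one-dimensional Sobolev inequality, each $z\in W_i$ is the centre of a circle, with radius in $(\delta/2,\delta)$, on which $\chi g\le\kappa e^{-M/2}$. The maximum principle gives $C_v(z)\le c+\kappa e^{-M/2}$. The lower bound is symmetric. ∎

Call $W$ *admissible* if $\prod_iI(W_i)\subset B$, and likewise for $U$. All sufficiently thin enclosures of an admissible wiring are admissible.

For admissible $U$ and large $M$, lemma 1 places $\mathcal K(U,W,\delta,M)$ in one component of $\{\Phi<h\}$. Any two such sets with the same $U$ intersect, as we see by taking the maximum of two potentials. Hence the component depends only on $U$. It is unchanged when $U$ shrinks to a smaller enclosure of $W$, since for small $\delta$ the corresponding sets are nested. An admissible wiring therefore determines a component $[W]$, and

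*$[W']=[W]$ for every wiring $W'$ inside an admissible enclosure of $W$.*

The next lemma provides wirings for an arbitrary field.

**Lemma 2**

*Every component of a level set of $C_v$ in $\bar\Omega$ meets $\partial\Omega$.*

*Proof.* By Zoretti's theorem (Whyburn, 1942, chapter VI), a component of a compact planar set is surrounded by Jordan curves that lie arbitrarily close to it and avoid the set. A component of $\{C_v=c\}$ inside $\Omega$ would thus be surrounded by a curve in $\Omega$ on which $C_v-c$ has a constant strict sign. This contradicts the maximum principle. ∎

### 5.2. Braids

For topological purposes, identify $\bar\Omega$ with the closed unit disc. Chords and angles refer to this identification.

Since $\min b<y_i<\max b$, the set $\{b=y_i\}\subset\partial\Omega$ has a component $J_i$ in every neighbourhood of which $b-y_i$ takes both signs. Fix $r_i\in J_i$. Let $\mathfrak B$ be the set of homotopy classes of motions of $m$ distinct labelled points in the disc from $x=(x_i)$ to $r=(r_i)$. The loops at $r$ form the pure braid group, which acts freely and transitively on $\mathfrak B$.

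An *arc system* $\alpha$ is a wiring by simple arcs, where $\alpha_i$ starts at $x_i$ and meets the boundary only at its other end. Its *braid* is the class of the motion along the arcs. We use two standard facts.

(F1) Every arc system is the image of radial segments under a homeomorphism of the disc that fixes the boundary. Every element of $\mathfrak B$ is the braid of an arc system, and arc systems with the same ends and braid are isotopic with their ends fixed. This follows from the Schoenflies theorem and the identification of braids with mapping classes of the marked disc (Farb & Margalit, 2012, theorem 9.1).

(F2) The loops at $r$ are generated by the full twists $A_{ij}$ about the chords $[r_i,r_j]$ (Margalit & McCammond, 2009).

Two points in a convex planar region have infinite cyclic pure braid group. Hence any loop in which only points $i$ and $j$ move, and their difference turns once, represents $A_{ij}^{\pm1}$.

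The component $[\alpha]$ is locally constant along an isotopy with fixed ends. By (F1), we may therefore define $\Gamma(\beta)=[\alpha]$, where $\alpha$ is any arc system with braid $\beta\in\mathfrak B$.

A *move* replaces one arc $\alpha_i$ by an arc $\alpha_i'$ that also avoids the other arcs. By (F1), any unused boundary point can be the new end. Moves have two properties.

(M1) If the vector of boundary values at the ends lies in $B$ before and after a move, then $[\alpha']=[\alpha]$. Indeed, $B$ is convex, so the wiring with $i$th member $\alpha_i\cup\alpha_i'$ is admissible, and it contains both systems.

(M2) The new braid is the old one followed by the motion of point $i$ along the chord between its two ends. To see this, run the other points along their arcs first. While they rest on the circle, point $i$ moves in a convex set, where paths with the same ends are homotopic.

**Proposition 1**

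*Each $\Gamma(\beta)$ contains a continuous family $v^\theta$, $\theta\in[-1,1]^m$, such that*

$$\pm\{f_i(v^\theta)-y_i\}>0\quad\text{whenever }\theta_i=\pm1, \tag{6}$$

*and so contains an exact fit. Conversely, every exact fit lies in some $\Gamma(\beta)$.*

*Proof.* Let $\alpha$ have braid $\beta$, and let $U$ be an admissible enclosure of the wiring $(\alpha_i\cup J_i)$. Inside $U_i$, choose arcs $\alpha_i^\pm$ from $x_i$ to boundary points where $\pm(b-y_i)>0$. Choose neighbourhoods $U_i^\pm\subset U_i$ of these arcs with $y_i\notin I(U_i^\pm)$. Let $\rho_i^\pm\ge0$ be Lipschitz, supported in $U_i^\pm$, and equal to one near $\alpha_i^\pm$. Set

$$v^\theta=-M\nabla\sum_i\big\{(1+\theta_i)\rho_i^++(1-\theta_i)\rho_i^-\big\}.$$

For each $\theta$, the potential is at least $M$ near one of $2^m$ fixed wirings inside $U$. For large $M$, the family therefore lies in $\Gamma(\beta)$. When $\theta_i=\pm1$, lemma 1 applies with $U_i^\pm$ in place of $U_i$ and gives (6). The Poincaré–Miranda theorem yields an exact fit.

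For the converse, we deform an exact fit into a field of wires in four steps. Choose $\eta>0$ so small that $4\eta<\min_i(y_{i+1}-y_i)$ and that $B$ contains the closed cube of half-width $(4m+3)\eta$ about $y$.

*Step 1: smoothing.* Mollify the field, or its potential in the case of $\mathcal V_0$. By weak-* continuity, $f$ stays within $\eta$ of $y$ on the segment to a fine enough mollification. Call that smooth field $v$, and put $C=C_v$.

The critical values of $C$ on $\bar\Omega$ form a compact null set, by Sard's theorem in $\Omega$ and on its sides. For each $i$ we can thus choose

$$a_3<a_2<a_1<C(x_i)<c_1<c_2<c_3,$$

all within $\eta$ of $C(x_i)$, with no critical value in $[a_3,a_1]\cup[c_1,c_3]$. The dependence on $i$ is suppressed. Let $\psi\ge0$ be smooth, equal to one on each $[a_2,c_2]$, and compactly supported in the union of the intervals $(a_3,c_3)$. Put $\rho=\psi(C)$.

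*Step 2: adding the wires.* For $\tau\ge0$, let $S_\tau(c)=\int_0^ce^{-\tau\psi(u)}du$. Direct calculation gives $L_{v-\tau\nabla\rho}S_\tau(C)=0$, and $|S_\tau(c)-c|\le2m\eta$. By the maximum principle, $|C_{v-\tau\nabla\rho}-C|\le4m\eta$. So, for every $M$, the segment from $v$ to $v-M\nabla\rho$ lies in $\{\Phi<h\}$.

*Step 3: removing $v$.* Let $\tilde v=\tau v-M\nabla\rho$ with $0\le\tau\le1$. Fix $i$ and put $g=C_{\tilde v}-c_3$. Then $g\le0$ at boundary points where $C\le c_3$. For $k=1,2$, let $\mu_k$ be the maximum of $g_+$ on $D_k=\{a_k\le C\le c_k\}$.

On $D_2$ we have $\tilde v=\tau v$. By lemma 2, every point of $D_1$ is joined to $\partial\Omega$ within $D_1$, and $D_2$ contains a fixed neighbourhood of $D_1$ in $\bar\Omega$. Start the diffusion generated by $L_{\tilde v}$ in $D_1$. By following a chain of boundedly many small discs, it reaches $\partial\Omega$ before leaving $D_2$ with probability at least some $q>0$. The constant $q$ is independent of $\tau$, $M$ and the starting point. Optional stopping gives

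$$\mu_1\le(1-q)\mu_2 .$$

On $\{c_1\le C\le c_3\}$, let $\Lambda$ bound $|v|/|\nabla C|$. Define $G$ by $G(c_1)=0$, $G(c_3)=1$ and $G'(c)\propto e^{-\Lambda c-M\psi(c)}$. On this set,

$$L_{\tilde v}G(C)=G'(C)\big\{(1-\tau)v\cdot\nabla C-\Lambda|\nabla C|^2\big\}\le0,$$

so the maximum principle gives $g\le\mu_1+(\max b)G(C)$. Since $\psi=1$ on $[c_1,c_2]$ and $\psi=0$ near $c_3$, we have $G(c_2)=O(e^{-M})$. The mirrored argument applies on $\{a_3\le C\le a_1\}$. Hence

$$\mu_2\le\mu_1+O(e^{-M}).$$

The two inequalities give $\mu_1=O(e^{-M})$, so $f_i(\tilde v)\le c_3+O(e^{-M})$. Similarly $f_i(\tilde v)\ge a_3-O(e^{-M})$. For large $M$, the whole segment from $v-M\nabla\rho$ to $-M\nabla\rho$ therefore lies in $\{\Phi<h\}$.

*Step 4: choosing arcs.* The sets $U_i=\{a_3<C<c_3\}$ form an admissible enclosure. By lemma 2, there is an arc system $\alpha$ with $\alpha_i\subset\{a_1<C<c_1\}$. Then $-M\nabla\rho\in[\alpha]$ for large $M$. Move the ends of $\alpha$ to $r_1,\dots,r_m$ in turn. Their values stay within $2\eta$ of the data, so by (M1) the component is unchanged. ∎

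**Proposition 2**

*If $h>H$, then $\Gamma$ is constant.*

*Proof.* Fix $i<j$, and let $(s,t)$ be a point of $Z$ nearest to $(y_i,y_j)$. By monotonicity, translation by $(y_i-y_1,\,y_j-y_m)$ maps $Z$ into itself. Hence

$$(s-y_i)^2+(t-y_j)^2\le2H<2h. \tag{7}$$

There are boundary points $\xi_1,\zeta_1,\xi_2,\zeta_2$, in cyclic order, whose values are arbitrarily close to $s,t,s,t$. If $s<t$, this follows from the definition of $Z$ and the intermediate value theorem. Otherwise $s=t=(y_i+y_j)/2$, and we take four points near one point with this value. After a small perturbation, none of the four is among the $r_k$.

Starting from an arc system with braid $\beta$, move the ends of arcs $i$ and $j$ one at a time through

$$(r_i,r_j),\ (\xi_1,r_j),\ (\xi_1,\zeta_1),\ (\xi_2,\zeta_1),\ (\xi_2,\zeta_2),\ (\xi_1,\zeta_2),\ (\xi_1,\zeta_1),\ (\xi_1,r_j),\ (r_i,r_j).$$

By (7) and (M1), the component is unchanged. By (M2), the braid is multiplied by the loop of chord motions. The last two motions retrace the first two. In the middle four, the difference of the two points runs around the parallelogram $[\xi_1,\xi_2]-[\zeta_1,\zeta_2]$. The origin is interior to this parallelogram because the two chords cross.

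The loop is therefore $A_{ij}^{\pm1}$. Thus $\Gamma(\beta A_{ij})=\Gamma(\beta)$ for all $\beta$, and (F2) completes the proof. ∎

**Proposition 3**

*(a) If $H>0$, there is a locally constant function $\omega$ on $\{\Phi<H\}$, and the same construction works on $\{\Phi_n<H\}$. For $h\le H$, it takes infinitely many values on the components $\Gamma(\beta)$.*

*(b) Under the hypotheses of theorem 2(c), $\Gamma$ is injective.*

*Proof.* Both parts use one observation. Select some of the sites and give each a fixed reference point on the circle. Join the sites to the circle by disjoint paths, and suppose that the chords from their ends to the reference points are disjoint. Move along the paths and then along the chords. The class of this motion is unchanged when one path is replaced by another with the same properties. Indeed, we may run that path last and its chord first, and argue as in (M2).

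(a) Use the sites $x_1$ and $x_m$, with a minimizer and a maximizer of $b$ as their respective reference points. If $\Phi(v)<H$, then $(C_v(x_1),C_v(x_m))\notin Z$. As $Z$ is closed, there is $(s,t)\notin Z$ with $C_v(x_1)<s$ and $C_v(x_m)>t$.

By lemma 2, we can join $x_1$ to the boundary in $\{C_v<s\}$, and $x_m$ to the boundary in $\{C_v>t\}$. The paths are disjoint because $s<t$. The chords are disjoint because a crossing would put $(s,t)$ in $Z$. Let $\omega(v)$ be the total change in the argument of the difference of the two moving points.

By the observation, $\omega$ does not depend on the paths. Nor does it depend on $(s,t)$, since paths chosen for $(\min(s,s'),\max(t,t'))$ serve for both $(s,t)$ and $(s',t')$. The same paths serve for all nearby fields, so $\omega$ is locally constant.

On the grid, use paths along grid edges whose vertices satisfy the same inequalities. They exist by the discrete maximum principle. Lattice paths without a common vertex are disjoint, so the rest of the argument is unchanged.

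Now let $\alpha$ have braid $\beta$. By lemma 1, $\Gamma(\beta)$ contains fields whose concentration is arbitrarily close to $y_i$ along each $\alpha_i$. We may therefore compute $\omega$ on $\Gamma(\beta)$ from $\alpha_1$ and $\alpha_m$. Replacing $\beta$ by $\beta A_{1m}^k$ changes the result by $\pm2\pi k$.

(b) Use all the sites, with reference points $r_i$, and put $\gamma=\min_i(y_{i+1}-y_i)$. If $\Phi(v)<\gamma^2/8$, then $x_i$ lies in $\{|C_v-y_i|<\gamma/2\}$, and lemma 2 joins it to the boundary within that set. These sets are disjoint, and the chords are disjoint by unimodality. We obtain a locally constant map from $\{\Phi<h\}$ to $\mathfrak B$. As in (a), its value on $\Gamma(\beta)$ is $\beta$. ∎

### 5.3. Decaying tracers

Decay removes the obstruction because the concentration at a site can be lowered by a purely local change in the flow.

**Proposition 4**

*If $\lambda>0$, any two exact fits lie in the same component of $\{\Phi<h\}$.*

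*Proof.* Let $v,v'$ be exact fits with solutions $C,C'$, and fix $\eta>0$. We first join them without letting any fitted value fall much below the data. For $\varepsilon>0$ and $\tau\in[0,1]$, put

$$u=\varepsilon\log\big\{(1-\tau)e^{C/\varepsilon}+\tau e^{C'/\varepsilon}\big\},\qquad w=\tau e^{(C'-u)/\varepsilon},\qquad v_\tau=(1-w)v+wv'.$$

Then $0\le w\le1$, and $v_\tau$ is a continuous path from $v$ to $v'$. With $D=\nabla(C'-C)$,

$$L_{v_\tau}u=w(1-w)\big\{|D|^2/\varepsilon+(v'-v)\cdot D\big\}+\lambda\big\{(1-w)C+wC'-u\big\}.$$

The last bracket is $\varepsilon$ times the relative entropy of Bernoulli$(w)$ with respect to Bernoulli$(\tau)$, so it is non-negative. Thus $L_{v_\tau}u\ge-\varepsilon|v'-v|^2/16$, and $u-\eta$ is a subsolution when $\varepsilon$ is small. Since $u=b$ on $\partial\Omega$ and $u(x_i)=y_i$, we obtain $f_i(v_\tau)\ge y_i-\eta$.

We remove the excess with small traps. Let $\chi:[0,1]\to[0,1]$ be continuous, with $\chi(0)=\chi(1)=0$, and with $\chi(\tau)=1$ whenever $|f(v_\tau)-y|>\eta$. For $\theta\in[0,1]^m$, set

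$$v_{\tau,\theta}(z)=v_\tau(z)+M\chi(\tau)\sum_i\theta_i(z-x_i)\mathbf 1\{|z-x_i|<\delta\}.$$

Choose small circles about the sites, bounding disjoint closed discs in $\Omega$, on which $|C_{v_\tau}-f_i(v_\tau)|\le\eta$ for all $\tau$. Outside the traps with $\theta_i>0$, the solutions for $v_{\tau,\theta}$ and $v_\tau$ differ by at most $\max b$ times the probability that the $v_\tau$-diffusion hits such a trap before leaving $\Omega$. Planar Brownian motion does not hit points. By Girsanov's theorem, this probability therefore tends to zero with $\delta$, uniformly in $\tau$ and away from the centres of those traps.

Fix $\delta$ small enough. Then, for every $M$:

(i) $f_i(v_{\tau,\theta})\ge y_i-2\eta$ if $\theta_i=0$;

(ii) $f_i(v_{\tau,\theta})\le f_i(v_\tau)+2\eta$ for all $\theta$, by the maximum principle inside the $i$th circle.

If $\chi(\tau)=\theta_i=1$ and $M$ is large, the function $y_i/2+(\max b)|z-x_i|^4/\delta^4$ is a supersolution in the $i$th trap. This uses $\lambda>0$, and also $y_i>0$, which follows from the strong maximum principle. Hence:

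(iii) $f_i(v_{\tau,\theta})<y_i$ if $\chi(\tau)=\theta_i=1$.

Let $F(\tau,\theta)$ be the projection of $\theta+f(v_{\tau,\theta})-y$ onto $[0,1]^m$. Browder (1960) proved that, for any continuous $F:[0,1]\times[0,1]^m\to[0,1]^m$, the set $\{F(\tau,\theta)=\theta\}$ has a connected subset meeting both $\tau=0$ and $\tau=1$.

Consider a point of this subset. If $f_i<y_i$, then $\theta_i=0$ and (i) applies. If $f_i>y_i$, then $\theta_i=1$, so $\chi(\tau)<1$ by (iii), and $f_i\le y_i+3\eta$ by (ii). The corresponding fields thus form a connected set that contains $v$ and $v'$ and on which $\Phi\le9m\eta^2/2$. This is less than $h$ for small $\eta$. ∎

## Appendix

The first result is a version of the line theorem for Markov decision processes (Dadashi *et al.*, 2019).

**Proposition 5**

*The map $f_n$ satisfies assumption A.*

*Proof.* Smoothness follows from Cramer's rule. Let $v_\tau$, $\tau\in[0,1]$, vary linearly at one site $x$ and be constant elsewhere. Write $L_\tau$ for the difference operator and $C_\tau$ for the solution. Let $G$ vanish on the boundary, equal one at $x$, and satisfy (5) at all other interior sites. It does not depend on $\tau$.

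By uniqueness, $C_\tau=C_0+c(\tau)G$, where

$$c(\tau)=-\frac{L_\tau C_0(x)}{L_\tau G(x)}.$$

The denominator never vanishes, since otherwise $G$ would be a non-zero solution with zero boundary values. Thus $c$ is a ratio of affine functions with no pole in $[0,1]$, and so it is monotone. ∎

Regard a grid field as constant on the square cells of side $1/n$ centred at the interior sites, and as zero elsewhere. The averages $P_nv$ are taken over these cells. If $v^n\to v$ in norm, then $P_nv^n\rightharpoonup v$.

**Lemma 3**

*If grid fields $u_n$ are uniformly bounded and $u_n\rightharpoonup v$, then the solutions $C_n$ of (5) converge to $C_v$, uniformly over the grid sites.*

*Proof.* Put $w_n=C_n-b$, using the smooth extension of $b$. Let $\Delta_n$ and $\nabla_n$ be the centred difference operators, and let $\|\cdot\|$ be the discrete $L^2$ norm. The $w_n$ are bounded by the maximum principle. The scheme and summation by parts give

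$$\|\Delta_nw_n\|\le\kappa(1+\|\nabla_nw_n\|),\qquad\|\nabla_nw_n\|^2\le\|w_n\|\,\|\Delta_nw_n\|,$$

with $\kappa$ independent of $n$. Hence $\|\Delta_nw_n\|$ is bounded.

Expand $w_n$ in the functions $\sin(\pi k_1z_1)\sin(\pi k_2z_2)$, $1\le k_1,k_2<n$, with coefficients $a_k^n$. The corresponding eigenvalues of $-\Delta_n$ lie between $4|k|^2$ and $\pi^2|k|^2$, so $\sum_k|k|^4(a_k^n)^2$ is bounded. The terms with $|k|>N$ therefore contribute $O(1/N)$ to the supremum norm of $w_n$ and to $\|\nabla_nw_n\|$, uniformly in $n$.

Every subsequence has a further subsequence along which all the coefficients converge. Along it, $w_n\to w$ uniformly and $\nabla_nw_n\to\nabla w$ in $L^2$, for some $w\in H_0^1(\Omega)$. It follows that $u_n\cdot\nabla_nC_n$ converges weakly to $v\cdot\nabla(b+w)$. Summing the scheme against a smooth test function of compact support shows that $b+w$ is a weak solution of (3). By uniqueness, $b+w=C_v$. ∎
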